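\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bLambda}{\bm{\Lambda}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\sT}{\mathsf{T}}
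\newcommand{\rE}{\mathrm{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\En}{\mathsf{Energy}}
\newcommand{\Su}{\mathsf{Sum}}
\newcommand{\Se}{\mathsf{Seed}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Exact Lifespan of a Secret Block Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the private communication protocol of Ferreira Da Costa and Mitra, the key is a partition of $N$ coordinates into $R$ blocks of length $d$. Each message activates every block with probability $p$ and is observed through $M=\alpha pN$ Gaussian measurements. We determine how many messages can be sent before an efficient eavesdropper learns the key. For a noiseless channel with $\alpha\ge3.51$, small $p$ and $d\ge\log^4N$, the threshold is $L_\star=2\log R/\log\frac{1}{p^2+(1-p)^2}\approx p^{-1}\log R$, provided each message activates enough blocks. Below it, the key cannot be recovered even from the plaintexts. Above it, we recover the key in quasi-polynomial time, and in polynomial time if $p$ is fixed or $d\ge N^b$ with $b>1/(1+\alpha)$. For any $\alpha>1$ and any fixed noise level, the same attack uses $O(p^{-1}\log N)$ snapshots. A second, polynomial-time attack covers all $d\ge2$. Without noise it uses $O((N/M)^{1+1/\alpha}\log N)$ snapshots, whereas the original bound for short blocks is of order $(N/M)^4\log^4N$.
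\end{abstract}

\section{Introduction}

Physical layer security seeks to protect a message through properties of the channel that carries it \cite{bloch}. Compressed sensing has been used for this purpose, usually with the sensing matrix as the key \cite{rachlin}. Ferreira Da Costa and Mitra \cite{FM} proposed a scheme in which the matrix is public and the key is a block structure. A receiver who knows the blocks can use block-sparse recovery \cite{baraniuk} at sampling rates where the standard sparse recovery algorithms fail.

Such a key is worth exchanging only if it can be reused, and each reuse leaks information about it. The known attacks estimate fourth-order moments of the channel output \cite{FM,FLM}. We use instead its rare large values. This leads to an attack that, in a wide regime, learns the key as early as an eavesdropper who is handed every message.

\subsection{The Key Reuse Problem}

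Alice sends messages $\bx_1,\dots,\bx_L\in\bbR^N$ to Bob. All are sparse with respect to one secret partition $\cB$ into $R$ blocks of length $d=N/R$, and each block is active with probability $p$. The eavesdropper, Eve, observes the snapshots
\begin{equation}\label{eq:model}
\by_\ell=\bA\bx_\ell+\bm{w}_\ell,\qquad \ell=1,\dots,L.
\end{equation}
Here $\bA\in\bbR^{M\times N}$, with $M<N$, has i.i.d.\ $\cN(0,1/M)$ entries, and $\bm{w}_\ell\sim\cN(\bm{0},\sigma^2\bI)$. The model of \cite{FM} is the case $\sigma=0$. Eve knows $\bA$ and all parameters, including $\alpha=M/(pN)$, and wants to find $\cB$.

The main result of \cite[Cor.~7]{FM} asserts that rounding an empirical fourth-moment matrix recovers $\cB$ when $L$ is of order
\[
L_{\mathrm{crit}}=\frac{N^4\log^4N}{M^4d},
\]
under an upper bound on $d$.\footnote{The printed condition is $d=O(N\log^2N/M^2)$, under which $L_{\mathrm{crit}}$ is at least of order $N^3\log^2N/M^2$. The error bound that precedes it suggests $d=O(M^2/(N\log^2N))$. On that reading the assertion cannot hold throughout: for fixed $p,\alpha$ and $d=\sqrt N$ we have $L_{\mathrm{crit}}\to0$, while Proposition~\ref{prop:lower} requires order $\log N$ snapshots.}
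Ferreira Da Costa, Li and Mitra \cite{FLM} later replaced rounding by spectral clustering, and allowed noise and general incoherent matrices. Their analysis certifies recovery when an estimate $\widetilde{\bB}$ of the block indicator matrix $\bB$ satisfies $\|\widetilde{\bB}-\bB\|_2<\sqrt{2d}/8$. This criterion requires $L\ge R$.\footnote{In the notation of \cite{FLM}, $\widetilde{\bB}$ is a positive multiple of $\bm{P}^{-1}(\widehat{\bSigma}_{\bz}-\bm{K})\bm{P}^{-1}$, where $\widehat{\bSigma}_{\bz}$ has rank at most $L$. Their matrix $\bm{F}$ equals $\bm{M}^2\odot\bm{M}^2-\bm{P}^2$, so $\bm{K}\succeq0$ by the Schur product theorem. Hence $\widetilde{\bB}$ has at most $L$ positive eigenvalues, while $\bB$ has $R$ eigenvalues equal to $d$.}
Fourth-order statistics are also used by Ramesh, Murthy and Tyagi \cite{ramesh}, in a related model where each sample is supported on one of several unknown sets.

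\subsection{Contributions and Paper Organization}

Section~\ref{sec:privacy} fixes the regime and shows that no estimator recovers $\cB$ from $(1-\varepsilon)L_\star$ snapshots, where
\begin{equation}\label{eq:Lstar}
L_\star=\frac{2\log R}{-\log\left(p^2+(1-p)^2\right)},\qquad\text{so that}\quad \frac{pL_\star}{\log R}\to1\ \text{ as }p\to0 .
\end{equation}

Section~\ref{sec:attack} gives two attacks. Theorem~\ref{thm:pair} holds for all $d\ge2$. Without noise, it lowers the exponent of $N/M$ for short blocks from $4$ to $1+1/\alpha<2$. Proposition~\ref{prop:local} shows that no test based on a bounded number of rows of $\bA^\sT\bY$ has a smaller exponent. Our main results, Theorem~\ref{thm:main} and Corollary~\ref{cor:sharp}, pass this barrier by searching over sets of snapshots, and they reach $L_\star$ with its exact constant. The longer proofs are in the appendices.

For example, take $\sigma=0$, $\alpha=4$, $M=N^{3/4}$ and $d=N^{1/4}$. Then $L_{\mathrm{crit}}=N^{3/4}\log^4N$, and the criterion of \cite{FLM} needs $L\ge N^{3/4}$. We show that $(3+\varepsilon)N^{1/4}\log N$ snapshots suffice in polynomial time, and that $(3-\varepsilon)N^{1/4}\log N$ do not suffice for any method.

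Several ingredients come from other problems. That extreme values reveal a sparse increase in variance is known from the work of Cai, Jeng and Jin \cite{CJJ}, and our exponents $1+1/\alpha$ and $1/(1+\alpha)$ correspond to their detection boundary. Grouping samples by a shared active component is used in dictionary learning \cite{AGM}. Our final decoding step is the modified basis pursuit of Vaswani and Lu \cite{VL}. For fixed $p$, the quantity $L_\star$ is the classical height of a random binary trie \cite{pittel}.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $q=1-p$, and logarithms are natural. The matrices $\bX$ and $\bY$ have columns $\bx_\ell$ and $\by_\ell$. For an index set $J$, the symbols $\bv_J$, $\bA_J$ and $\bSigma_{JJ}$ denote a subvector, a column submatrix and a principal submatrix. The spectral norm is $\|\cdot\|_2$. Limits are taken as $N\to\infty$, inequalities are claimed for large $N$, and ``w.h.p.'' means with probability $1-o(1)$. The positive constants $c,C$ depend only on parameters declared fixed and may change from line to line. Running times count operations on real numbers, and solving a linear program of polynomial size counts as polynomial time.

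\section{Privacy of the Block Structure}\label{sec:privacy}

\subsection{Alice's Encoding}

Alice draws $\cB=\{D_1,\dots,D_R\}$ uniformly among the partitions of $[N]$ into blocks of length $d\ge2$. In each message, each block is independently active with probability $p$. The entries of active blocks are i.i.d.\ standard Gaussian, and the others are zero. The channel and the noise vectors are independent of each other and of Alice's choices. Let $S_\ell\subseteq[N]$ be the support of $\bx_\ell$, and call
\[
T_r=\{\ell\in[L]: D_r\text{ is active in }\bx_\ell\}
\]
the \emph{pattern} of block $r$.

Throughout the paper, $\alpha>1$ and $\sigma\ge0$ are fixed, so that $p<1/\alpha$. The parameters $p$ and $d$ may vary with $N$, subject to
\begin{equation}\label{eq:regime}
\frac{pR}{\log N\,\log^2(1/p)}\longrightarrow\infty .
\end{equation}
The numerator is the mean number of active blocks. Condition \eqref{eq:regime} holds whenever $d=O(M^2/(N\log^2N))$, which is the range where the moment bound of \cite{FM} is informative. It also holds whenever $d=o(M/\log^3N)$.

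\subsection{Privacy Guarantees below the Threshold}

Two blocks with the same pattern cannot be separated. Let $Z$ be the number of pairs $r<r'$ with $T_r=T_{r'}$.

\begin{proposition}[Limit for all eavesdroppers]\label{prop:lower}
Any estimator based on $(\bA,\bX,\bY)$ equals $\cB$ with probability at most $\rE[(1+dZ)^{-1}]\le\rP(Z=0)+1/d$. Fix $\varepsilon>0$. If $L\le(1-\varepsilon)L_\star$, the success probability tends to $0$. If $L\ge(1+\varepsilon)L_\star$, then $Z=0$ w.h.p.
\end{proposition}

\begin{proof}
Call a partition into blocks of length $d$ compatible if the rows of $\bX$ within each block have the same support. Every compatible partition gives the support of $\bX$ the same probability $p^{s}q^{RL-s}$, where $s=\sum_\ell|S_\ell|/d$. The posterior is therefore uniform on the compatible partitions. The union of two blocks with equal patterns can be split in $\frac12\binom{2d}{d}-1\ge d$ other ways. Hence at least $1+dZ$ partitions are compatible, which proves the first claim.

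Put $\mu=R^2(p^2+q^2)^L$, so that $\mu/4\le\rE Z\le\mu$. Disjoint pairs of blocks are independent and $p^3+q^3\le(p^2+q^2)^{3/2}$, so
\[
\operatorname{Var}Z\le\mu+R^3(p^3+q^3)^L\le\mu+\mu^{3/2}.
\]
If $L\le(1-\varepsilon)L_\star$, then $\mu\ge R^{2\varepsilon}\to\infty$, and $Z\to\infty$ in probability by Chebyshev's inequality. If $L\ge(1+\varepsilon)L_\star$, then $\rE Z\le R^{-2\varepsilon}\to0$.
\end{proof}

When $Z=0$, grouping the rows of $\bX$ by their supports gives $\cB$. Without noise, an eavesdropper with unlimited time can find $\bX$. Indeed, if $|S_\ell|<M$, then almost surely $\by_\ell$ lies in the span of no other set of at most $|S_\ell|$ columns, a standard fact (see \cite{WV}). This search ranges over exponentially many supports. The question is how close an efficient attack can come to $L_\star$.

\section{Eavesdropping via Rare Large Values}\label{sec:attack}

\subsection{Structure of the Matched Filter}

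Both attacks start from the vectors $\bu_\ell=(u_{i\ell})_{i\in[N]}$ defined by
\[
\bu_\ell=\sqrt\gamma\,\bA^\sT\by_\ell,\qquad \gamma=\frac{1}{\alpha^{-1}+\sigma^2}.
\]
Note that $\gamma=\alpha$ without noise. Let $\cF$ be the $\sigma$-field generated by $\bA$, $\cB$ and the patterns. Given $\cF$, the $\bu_\ell$ are independent centered Gaussian vectors with covariances
\[
\bSigma_\ell=\gamma\bA^\sT\left(\bA_{S_\ell}\bA_{S_\ell}^\sT+\sigma^2\bI\right)\bA .
\]
These matrices are singular, but on any $d$ coordinates they are close to $\bLambda_\ell=\bI+\gamma\diag(\bm{1}_{S_\ell})$.

\begin{proposition}[Local covariance]\label{prop:cov}
Suppose that $L\le N^{O(1)}$. There is a constant $C$ such that, with $\eta=C\sqrt{\log N/(pR)}$, the following holds with probability $1-O(N^{-1})$. For all $\ell\in[L]$ and all $J\subseteq[N]$ with $|J|\le d$,
\begin{equation}\label{eq:cov}
\bigl||S_\ell|-pN\bigr|\le\eta pN,\qquad \|(\bSigma_\ell-\bLambda_\ell)_{JJ}\|_2\le\eta .
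\end{equation}
\end{proposition}

By \eqref{eq:regime}, both $\eta$ and $\eta\log(1/p)$ tend to $0$. As a consequence, rare events can be counted as if the coordinates were independent. Given $\cF$, let $\widetilde u_{i\ell}$ be independent centered Gaussian variables with variances $(1+\eta)(\bLambda_\ell)_{ii}$.

\begin{lemma}[Counting rare events]\label{lem:count}
Condition on $\cF$ and assume \eqref{eq:cov}. Fix $T\subseteq[L]$, $I\subseteq[N]$ and Borel sets $\mathcal{E}_i\subseteq\bbR^T$ for $i\in I$. Put $\pi_i=e^{2\eta|T|}\,\rP((\widetilde u_{i\ell})_{\ell\in T}\in\mathcal{E}_i)$. For every integer $1\le h\le d$,
\[
\rP\bigl((u_{i\ell})_{\ell\in T}\in\mathcal{E}_i\text{ for at least $h$ indices }i\in I\bigr)\le\Bigl(\frac eh\sum_{i\in I}\pi_i\Bigr)^h .
\]
\end{lemma}

Both statements are proved in Appendix~\ref{app:cov}.

\subsection{Estimation from Pairs of Coordinates}

Two coordinates of the same block are simultaneously large more often than two coordinates of different blocks. Set
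\[
t^2=2(1+1/\gamma)\log(1/p),\qquad t_0^2=(1+1/\gamma)\log(4+4\gamma),
\]
and consider the region
\[
\cR=\left\{(u,v):\ |u|\ge t_0,\ |v|\ge t_0,\ t^2\le u^2+v^2\le t^2+8t_0^2\right\}.
\]
Let $f_0$ and $f_1$ be the densities of $\cN(0,1)$ and $\cN(0,1+\gamma)$, and put
\[
P_{=}=\int_\cR\left(pf_1^{\otimes2}+qf_0^{\otimes2}\right),\qquad P_{\ne}=\int_\cR(pf_1+qf_0)^{\otimes2}.
\]
The \emph{pair test} places $i\ne j$ in the same block when $(u_{i\ell},u_{j\ell})\in\cR$ for more than $L(P_=+P_{\ne})/2$ values of $\ell$. Testing all pairs takes $O(N^2L)$ operations.

\begin{theorem}[Vulnerability for every block length]\label{thm:pair}
For a sufficiently large constant $C=C(\alpha,\sigma)$, the pair test recovers $\cB$ with probability $1-O(N^{-1})$ from
\[
L=\left\lceil C\,p^{-1-1/\gamma}\log N\right\rceil
\]
snapshots. For $\sigma=0$, this is $O((N/M)^{1+1/\alpha}\log N)$.
\end{theorem}

When $\gamma>1$, and so in particular without noise, the exponent cannot be lowered by using another statistic or larger fixed tuples of coordinates.

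\begin{proposition}[Limit for local tests]\label{prop:local}
Let $\gamma>1$ and $L\le N^3$, and fix an integer $h$ with $2\le h\le d$. Let $\cB$ and $\cB'$ be two given partitions that differ by an exchange of two coordinates. Put $\vartheta=p^{1+1/\gamma}\log^{h/2-1}(1/p)$. For any test between $\cB$ and $\cB'$ based on $\bA$ and $h$ prescribed rows of $\bA^\sT\bY$, the two error probabilities sum to at least
\[
(1-o(1))\left(1-\sqrt{1-e^{-CL\vartheta}}\right).
\]
\end{proposition}

Thus such tests are no better than guessing when $L=o(1/\vartheta)$. For $h=2$, an error of $O(N^{-1})$ requires $L\ge c\,p^{-1-1/\gamma}\log N$, which matches Theorem~\ref{thm:pair}. The algorithm of \cite{FM} decides each pair from two rows, so it is subject to this bound for every $d$. Both results are proved in Appendix~\ref{app:pair}.

\subsection{Estimation with the Optimal Number of Snapshots}

To go further, Eve looks for sets $T$ of snapshots that share an active block. In the normalized sum $|T|^{-1/2}\sum_{\ell\in T}\bu_\ell$, the coordinates of that block keep a variance near $1+\gamma$, while almost all others have a variance near $1$. For long blocks, the largest entries of the sum then belong to the shared block, and they reveal its whole pattern. Sets of size $O(\log N/\log(1/p))$ are enough for this, and there are only polynomially many of them.

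The number of snapshots is governed by
\[
\kappa=\tfrac12\left(\gamma-\log(1+\gamma)\right),
\]
the Kullback--Leibler divergence of $f_1$ from $f_0$. It plays the role of a capacity per unit cost \cite{verdu}. Fix $a>1/\kappa$ and $b>1/(1+\gamma)$, and choose constants in the following order:
\begin{itemize}
\item $0<\delta<\min(\gamma/12,1/2)$ with $(\kappa-2\delta)(1-\delta)>1/a$;
\item $K\ge1$ with $\rE\min((1+\gamma)g^2,K)\ge1+\gamma-\delta$ for $g\sim\cN(0,1)$;
\item $\gamma_1\in(2\gamma/3,\gamma)$ and $0<\xi\le\delta/K$ with $b(1+\gamma_1)>1+\gamma\xi$.
\end{itemize}
Put
\[
\nu=\lceil2/\xi\rceil,\qquad n=\lfloor(1-\delta)pL\rfloor,\qquad w=\left\lceil\frac{4pL}{a\log(1/p)}\right\rceil .
\]
For $T\subseteq[L]$, define two sets of coordinates,
\begin{align*}
\En(T)&=\Bigl\{i:\ \sum_{\ell\in T}\min(u_{i\ell}^2,K)\ge(1+\gamma-2\delta)|T|\Bigr\},\\
\Su(T)&=\Bigl\{i:\ \Bigl(\sum_{\ell\in T}u_{i\ell}\Bigr)^2\ge2(1+\gamma_1)|T|\log d\Bigr\}.
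\end{align*}
Algorithm~\ref{alg} starts from one of the two, according to the block length:
\begin{equation}\label{eq:modes}
(\Se,k,m)=\begin{cases}(\Su,\ \nu^2w,\ \lceil\log^2N\rceil)&\text{if }d\ge N^b,\\ (\En,\ n,\ \lceil d/2\rceil)&\text{otherwise.}\end{cases}
\end{equation}

\begin{algorithm}[t]
\caption{Eavesdropping by pattern search}\label{alg}
\begin{algorithmic}[1]
\For{each $T\subseteq[L]$ with $|T|=k$ and $|\Se(T)|\ge m$}
\State $J\gets$ the $m$ smallest indices in $\Se(T)$
\State $\Gamma(T)\gets T\cup\{\ell\notin T:\sum_{i\in J}u_{i\ell}^2\ge(1+\gamma/2)m\}$
\EndFor
\State $\cU\gets$ the values $U$ of $\Gamma$ such that $|U|>n$ and, for every $k$-subset $T'$ of $U$, $\Gamma(T')$ is defined and equals $U$
\State For $U\in\cU$: $\widehat D_U\gets\En(\text{the $n$ smallest elements of }U)$
\If{$\sigma=0$}
\State For $\ell\in[L]$: $\widehat S_\ell\gets\bigcup_{U\in\cU:\,\ell\in U}\widehat D_U$
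\State For $\ell\in[L]$: $\widehat{\bx}_\ell\gets\argmin\{\sum_{i\notin\widehat S_\ell}|z_i|:\ \bA\bz=\by_\ell\}$
\EndIf
\State \Return the sets $\widehat D_U$ and, if $\sigma=0$, the matrix $\widehat{\bX}=[\widehat{\bx}_1,\dots,\widehat{\bx}_L]$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Vulnerability at the optimal order]\label{thm:main}
There are $p_0,C_0>0$, depending only on $\alpha,\sigma,a,b$, with the following property. Suppose that \eqref{eq:regime} holds, and that
\[
p\le p_0,\qquad d\ge\log^4N,\qquad a\log R\le pL=O(\log N).
\]
Then Algorithm~\ref{alg} runs in time $N^{O(\log(1/p))}$, and in time $N^{O(1)}$ if $d\ge N^b$. Moreover:
\begin{enumerate}
\item[(i)] if $\sigma=0$, then $\widehat{\bX}=\bX$ w.h.p.;
\item[(ii)] for any $\sigma\ge0$, if $pL\ge C_0\log N$, then $\{\widehat D_U:U\in\cU\}=\cB$ w.h.p.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. When $\kappa>1$, part (i) decodes all the messages before they determine the key. This gives the exact threshold.

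\begin{corollary}[Exact lifespan]\label{cor:sharp}
Let $\sigma=0$ and $\alpha-\log(1+\alpha)>2$, which holds for $\alpha\ge3.51$. Fix $a\in(1/\kappa,1)$ and $b>1/(1+\alpha)$. There is $p_0>0$ such that the following holds under \eqref{eq:regime} when $p\le p_0$ and $d\ge\log^4N$.

Let Eve run Algorithm~\ref{alg} on the first $\min(L,\lceil2L_\star\rceil)$ snapshots and group the rows of $\widehat{\bX}$ by their supports. For every sequence $L$, her probability of recovering $\cB$ is within $o(1)$ of that of the best estimator based on $(\bA,\bX,\bY)$. For every fixed $\varepsilon>0$, it tends to $1$ if $L\ge(1+\varepsilon)L_\star$, while every estimator fails w.h.p.\ if $L\le(1-\varepsilon)L_\star$.
\end{corollary}

\begin{proof}
By \eqref{eq:Lstar}, there is $\varepsilon_0>0$ such that $a\log R\le(1-\varepsilon_0)pL_\star$ and $pL_\star\le2\log R$ for all small $p$. If $L\le(1-\varepsilon_0)L_\star$, every estimator succeeds with probability $o(1)$, and there is nothing to prove. If $(1-\varepsilon_0)L_\star<L\le\lceil2L_\star\rceil$, Theorem~\ref{thm:main}(i) shows that Eve succeeds with probability at least $\rP(Z=0)-o(1)$. By Proposition~\ref{prop:lower}, this is optimal up to $o(1)$. It tends to $1$ at $L=\lceil2L_\star\rceil$, which also settles larger $L$. The last sentence of the corollary follows from Proposition~\ref{prop:lower}.
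\end{proof}

In its regime, Corollary~\ref{cor:sharp} settles the trade-off between rate and key lifespan raised in \cite{FM}. A message carries about $pN$ nonzero symbols. As $p\to0$, the key is therefore exposed after $pNL_\star\sim N\log R$ symbols, whatever the rate. Lowering the rate only spreads the same number of symbols over more messages.

Some cases remain open. If $\sigma=0$ and $\kappa\le1$, Theorem~\ref{thm:main}(i) and Proposition~\ref{prop:lower} give the key from $\lceil ap^{-1}\log R\rceil$ snapshots for any $a>1/\kappa$ and small $p$, which leaves a constant factor. If $p\to0$ and $d\le N^{1/(1+\gamma)}$, our only polynomial-time guarantee is Theorem~\ref{thm:pair}, and Proposition~\ref{prop:local} does not exclude better nonlocal algorithms. The results are asymptotic, and we have not optimized $p_0$ or the degree of the polynomial running time.

\appendix

\section{Proofs of Proposition~\ref{prop:cov} and Lemma~\ref{lem:count}}\label{app:cov}

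We use the following bound \cite[Thm.~II.13]{DS}. For $s\ge d$, the singular values of an $s\times d$ standard Gaussian matrix all lie within $\sqrt d+\tau$ of $\sqrt s$, with probability at least $1-2e^{-\tau^2/2}$.

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
Put $\eta_0=\sqrt{\log N/(pR)}=\sqrt{d\log N/(pN)}$. The variable $|S_\ell|/d$ is binomial with mean $pR$. By Chernoff's bound, $|S_\ell|=(1+O(\eta_0))pN$ for all $\ell$, with probability $1-O(N^{-1})$. Condition on such supports. From here on we use only their sizes and their independence from $\bA$.

It suffices to treat $|J|=d$. Fix $\ell$ and $J$, and put $\bG=\bA_J^\sT\bA_J$, $S'=S_\ell\setminus J$ and $s=|S'|$. Since $d/(pN)\le\eta_0$, we have $s/M=1/\alpha+O(\eta_0)$. Given $\bA_J$, the rows of $\bA_{S'}^\sT\bA_J$ are i.i.d.\ $\cN(\bm{0},\bG/M)$. Hence, for an $s\times d$ standard Gaussian matrix $\bH$,
\[
\gamma^{-1}(\bSigma_\ell)_{JJ}=\bG\diag(\bm{1}_{S_\ell})_{JJ}\,\bG+\sigma^2\bG+\frac sM\,\bG^{1/2}\,\frac{\bH^\sT\bH}{s}\,\bG^{1/2}.
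\]
Apply the singular value bound to $\sqrt M\bA_J$ and to $\bH$, with $\tau=C\sqrt{d\log N}$. Outside an event of probability $4N^{-C^2d/2}$, both $\bG$ and $\bH^\sT\bH/s$ are within $O(\eta_0)$ of $\bI$. The right-hand side is then within $O(\eta_0)$ of
\[
\diag(\bm{1}_{S_\ell})_{JJ}+(\sigma^2+\alpha^{-1})\bI=\gamma^{-1}(\bLambda_\ell)_{JJ}.
\]
For large $C$, a union bound over at most $LN^d$ pairs $(\ell,J)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $J\subseteq I$ have size $h$. Since $\bLambda_\ell\succeq\bI$, \eqref{eq:cov} gives
\begin{equation}\label{eq:sandwich}
(1-\eta)(\bLambda_\ell)_{JJ}\preceq(\bSigma_\ell)_{JJ}\preceq(1+\eta)(\bLambda_\ell)_{JJ}.
\end{equation}
The density of $(u_{i\ell})_{i\in J}$ is thus at most $(\frac{1+\eta}{1-\eta})^{h/2}\le e^{2\eta h}$ times that of $(\widetilde u_{i\ell})_{i\in J}$. Multiplying over $\ell\in T$, the events indexed by $J$ all occur with probability at most $\prod_{i\in J}\pi_i$. The sum over $J$ is at most $(\sum_i\pi_i)^h/h!$, and $h!\ge(h/e)^h$.
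\end{proof}

\section{Proofs of Theorem~\ref{thm:pair} and Proposition~\ref{prop:local}}\label{app:pair}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Put $\vartheta=p^{1+1/\gamma}$. Under $\cN(\bm{0},v\bI_2)$, the squared radius exceeds $s$ with probability $e^{-s/(2v)}$, and the angle is uniform and independent of the radius. Hence
\[
P_=\le pe^{-t^2/(2+2\gamma)}+e^{-t^2/2}=2\vartheta .
\]
The region $\cR$ contains all points whose squared radius lies in $[t^2+4t_0^2,t^2+8t_0^2]$ and whose angle has sine and cosine at least $1/2$ in absolute value. Therefore $\int_\cR f_1^{\otimes2}\ge cp^{1/\gamma}$. Also $f_1(u)\ge2f_0(u)$ for $|u|\ge t_0$, and $q\ge1-1/\alpha$. It follows that
\[
\Delta:=P_=-P_{\ne}=pq\int_\cR(f_1-f_0)^{\otimes2}\ge\frac{pq}{4}\int_\cR f_1^{\otimes2}\ge c\vartheta .
\]

Fix $\cB$ and $i\ne j$. Let $Q_\ell=\int_\cR f_{\bm{1}\{i\in S_\ell\}}\otimes f_{\bm{1}\{j\in S_\ell\}}$. These variables are i.i.d.\ in $[0,1]$. Their mean $P$ is $P_=$ if $i$ and $j$ share a block, and $P_{\ne}$ otherwise. By Bernstein's inequality, $|\sum_\ell Q_\ell-LP|\le L\Delta/8$ except with probability $2e^{-cL\vartheta}$.

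Condition on $\cF$, and assume this bound and \eqref{eq:cov}. On $\cR$, the squared radius is $O(\log(1/p))$. The ratio of the density of $(u_{i\ell},u_{j\ell})$ to the integrand of $Q_\ell$ is therefore $\exp(O(\eta\log(1/p)))=1+o(1)$, uniformly on $\cR$. So the count used by the test is a sum of independent Bernoulli variables, and its mean is within $L\Delta/4$ of $LP$. By Bernstein's inequality again, it differs from $LP$ by less than $L\Delta/2$, except with probability $2e^{-cL\vartheta}$. A union bound over the pairs completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $J$ be the set of rows. Reveal to the test the activations of the $R-2$ blocks common to $\cB$ and $\cB'$. These activations and $\bA$ have the same law under both hypotheses, and we condition on them. Each snapshot has at most four possible supports under each hypothesis. The proof of Proposition~\ref{prop:cov} applies to these $8L$ supports, so w.h.p.\ \eqref{eq:sandwich} holds for all of them. Assume that it does.

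The snapshots are conditionally independent. Under either hypothesis, $(u_{i\ell})_{i\in J}$ is a mixture of four centered Gaussians. The component in which both remaining blocks are inactive has weight $q^2$ and is the same under both hypotheses. Change coordinates so that its covariance is $\bI$. Enlarging the support increases $\bSigma_\ell$. Together with \eqref{eq:sandwich}, this places the other covariances between $\bI$ and $(1+\gamma_2)\bI$, where $1+\gamma_2=(1+\gamma)\frac{1+\eta}{1-\eta}$.

Let $\phi_v$ be the density of $\cN(\bm{0},v\bI_h)$. The two mixture densities $F,F'$ then satisfy $F,F'\ge q^2\phi_1$ and $|F-F'|\le Cp\,\phi_{1+\gamma_2}$. Consequently,
\[
(\sqrt F-\sqrt{F'})^2\le C\min\left(p\,\phi_{1+\gamma_2},\ p^2\phi_{1+\gamma_2}^2/\phi_1\right).
\]
Put $\tau^2=2(1+1/\gamma_2)\log(1/p)$. Use the first bound outside the ball of radius $\tau$ and the second inside it. Since $\gamma_2\ge\gamma>1$, integration in polar coordinates gives
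\[
\int(\sqrt F-\sqrt{F'})^2\le C\tau^{h-2}\left(p\,e^{-\frac{\tau^2}{2(1+\gamma_2)}}+p^2e^{\frac{(\gamma_2-1)\tau^2}{2(1+\gamma_2)}}\right)=2C\tau^{h-2}p^{1+1/\gamma_2}.
\]
This is $O(\vartheta)$ because $\eta\log(1/p)\to0$. Hence $\int\sqrt{FF'}\ge\max(q^2,1-C\vartheta)\ge e^{-C'\vartheta}$. These affinities multiply over snapshots. Two laws with affinity $\beta$ have total variation distance at most $\sqrt{1-\beta^2}$, which proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $\lambda=pL$ and $\rho=1/\log^2(1/p)$. We decrease $p_0$ finitely many times, starting with the requirement $\rho\le1/8$. By \eqref{eq:regime}, we have $1/p\le R$, $L\le N$ and $\lambda\to\infty$. Thus $\log(1/p)\le\lambda/a$, and
\begin{equation}\label{eq:basic}
\rho^{-1}\le(\lambda/a)^2,\qquad \rho d\ge\log^2N,\qquad \rho pR\ge\log N,\qquad w\le\frac{5\lambda}{a\log(1/p)} .
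\end{equation}
For small $p_0$, we have $\nu^2w\le n$ and $eL/w\le p^{-2}$. In particular, $k\le n$ and $m\le d$ in both cases of \eqref{eq:modes}. The bound $\binom Lk\le(eL/k)^k$ gives
\begin{equation}\label{eq:enum}
\binom Ln\le e^{\lambda\log(e/p)},\qquad \binom{L}{\nu^2w}\le e^{10\nu^2\lambda/a}=N^{O(1)} .
\end{equation}
The running time is polynomial in $N$ and $\binom Lk$, so \eqref{eq:enum} proves the claims about it.

\subsection{The Patterns Are Nearly Disjoint}

Call block $r$ \emph{heavy} if $|T_r|>n$, and \emph{light} otherwise.

\begin{lemma}\label{lem:patterns}
W.h.p., $|T_r\cap T_{r'}|<w$ for all $r\ne r'$, and every message activates fewer than $\rho pR$ light blocks.
\end{lemma}

\begin{proof}
A binomial variable with mean $\mu$ is at least $h$ with probability at most $(e\mu/h)^h$. The size of $T_r\cap T_{r'}$ is binomial with mean $p\lambda$. For small $p_0$,
\[
\rP(|T_r\cap T_{r'}|\ge w)\le\left(\tfrac14eap\log(1/p)\right)^w\le p^{3w/4}\le e^{-3\lambda/a}\le R^{-3}.
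\]
A union bound gives the first claim.

By Chernoff's bound, a block is light with probability at most $e^{-\delta^2\lambda/2}$. Conditioning on $\ell\in T_r$ can only lower this probability. The number of light blocks active in $\bx_\ell$ is therefore binomial with mean at most $pRe^{-\delta^2\lambda/2}$. It reaches $h=\lceil\rho pR\rceil$ with probability at most $(e^{1-\delta^2\lambda/2}/\rho)^h\le N^{-3}$, by \eqref{eq:basic}. Now sum over $\ell$.
\end{proof}

In the next two subsections, we condition on $\cF$ and assume \eqref{eq:cov} and the conclusions of Lemma~\ref{lem:patterns}. For a set $T\subseteq[L]$ with $|T|\ge\nu^2w$, put $\omega_r=|T\cap T_r|/|T|$. Then
\begin{equation}\label{eq:overlap}
\text{at most one block has }\omega_r>2/3,\qquad\text{and fewer than $\nu$ blocks have }\omega_r>\xi .
\end{equation}
Indeed, two blocks of the first kind would share more than $|T|/3\ge w$ snapshots. With $\nu$ blocks of the second kind, Bonferroni's inequality would give $|T|\ge\nu\xi|T|-\nu^2w/2\ge3|T|/2$. Define $D(T)=D_r$ if $\omega_r>2/3$, and $D(T)=\emptyset$ if there is no such $r$.

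\subsection{Each Test Isolates One Block}

\begin{lemma}\label{lem:energy}
W.h.p., every $T$ of size $n$ satisfies $|\En(T)\setminus D(T)|\le\rho d$, and also $|D_r\setminus\En(T)|\le\rho d$ if $T\subseteq T_r$. Moreover, there is $\zeta=\zeta(\gamma,a)>0$ such that, for each given $T\subseteq T_r$ of size $n$,
\begin{equation}\label{eq:exact}
\rP(\En(T)\ne D_r)\le d\,e^{1-\zeta\lambda}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $T$. Call $i$ an error if $i\in\En(T)\setminus D(T)$, or if $i\in D_r\setminus\En(T)$ for a block with $T\subseteq T_r$. We bound the weights $\pi_i$ of these events in Lemma~\ref{lem:count}. For $i\in D_r$, an error is possible in three cases.

\emph{Case $\omega_r\le\xi$.} The snapshots in $T\cap T_r$ contribute at most $K\xi n\le\delta n$ to the truncated sum. An error therefore requires the squares over $T\setminus T_r$ to sum to at least $(1+\gamma-3\delta)n$. Chernoff's bound with parameter $\theta=\gamma/(2+2\gamma)<1/2$ gives
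\[
\pi_i\le e^{2\eta n}e^{-\theta(1+\gamma-3\delta)n}\bigl(1-2\theta(1+\eta)\bigr)^{-n/2}=e^{-(\kappa-3\theta\delta-o(1))n}\le e^{-(\kappa-2\delta)n}.
\]
There are at most $N\le de^{\lambda/a}$ such indices. By the choice of $\delta$, their total weight is at most $de^{-c\lambda}$.

\emph{Case $\xi<\omega_r\le2/3$.} The mean of $\sum_{\ell\in T}\min(\widetilde u_{i\ell}^2,K)$ is at most $(1+\eta)(1+2\gamma/3)n$. This is below the threshold by at least $\gamma n/7$. Hoeffding's inequality gives $\pi_i\le e^{-c\lambda}$. By \eqref{eq:overlap}, there are at most $\nu d$ such indices.

\emph{Case $\omega_r=1$.} The same mean is at least $(1+\gamma-\delta)n$, which is above the threshold by $\delta n$. Hoeffding's inequality gives $\pi_i\le e^{-c\lambda}$ for these $d$ indices.

Altogether, $\sum_i\pi_i\le de^{-\zeta\lambda}$ for some $\zeta>0$. Lemma~\ref{lem:count} with $h=1$ gives \eqref{eq:exact}. With $h=\lceil\rho d\rceil$, the same lemma and \eqref{eq:basic} bound the probability of at least $h$ errors by
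\[
(e^{1-\zeta\lambda}/\rho)^h\le\exp\left(-\tfrac12\zeta\lambda\log^2N\right).
\]
By \eqref{eq:enum} and $p\ge1/N$, the sum over all $T$ tends to $0$.
\end{proof}

\begin{lemma}\label{lem:seed}
In both cases of \eqref{eq:modes}, w.h.p.\ every $T$ of size $k$ satisfies
\begin{equation}\label{eq:seed}
|\Se(T)\setminus D(T)|\le m/4,
\end{equation}
and also $|\Se(T)|\ge m$ if $T$ is contained in a pattern.
\end{lemma}

\begin{proof}
For $\Se=\En$, this follows from Lemma~\ref{lem:energy} and $\rho\le1/8$. Suppose now that $d\ge N^b$, and fix $T$.

For $i\in D_r$, the variable $k^{-1/2}\sum_{\ell\in T}\widetilde u_{i\ell}$ has variance $(1+\eta)(1+\gamma\omega_r)$. Since $k=O(\log N)$, the event $i\in\Su(T)$ has weight
\[
\pi_i\le N^{o(1)}\,d^{-(1+\gamma_1)/(1+\gamma\omega_r)} .
\]
By \eqref{eq:overlap} and the choice of $\gamma_1$ and $\xi$,
\[
\sum_{i\notin D(T)}\pi_i\le N^{o(1)}\left(N^{1-\frac{b(1+\gamma_1)}{1+\gamma\xi}}+\nu\,d^{\,1-\frac{1+\gamma_1}{1+2\gamma/3}}\right)\le N^{-c}.
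\]
By Lemma~\ref{lem:count} with $h=\lceil m/4\rceil$, \eqref{eq:seed} fails with probability at most $N^{-cm/4}$.

Next let $T\subseteq T_r$. By \eqref{eq:cov} with $J=D_r$, the vector $k^{-1/2}\sum_{\ell\in T}(\bu_\ell)_{D_r}$ has covariance at least $(1+\gamma-\eta)\bI$. It is thus distributed as $\sqrt{1+\gamma-\eta}\,\bg+\bg'$, where $\bg$ is standard Gaussian and independent of $\bg'$. Shifting a centered Gaussian variable cannot lower the probability that its absolute value exceeds a given level. Conditioning on $\bg'$, we see that $|\Su(T)\cap D_r|$ stochastically dominates a binomial variable with mean
\[
d^{\,1-\frac{1+\gamma_1}{1+\gamma}-o(1)}\ge N^c .
\]
It is therefore less than $m$ with probability at most $e^{-N^c/8}$. By \eqref{eq:enum}, there are only $N^{O(1)}$ sets $T$, and a union bound completes the proof.
\end{proof}

\subsection{Recovery of the Patterns}

\begin{lemma}\label{lem:list}
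W.h.p., $\cU=\{T_r:r\text{ is heavy}\}$.
\end{lemma}

\begin{proof}
Fix $T$ of size $k$, and condition also on $(\bu_\ell)_{\ell\in T}$. This determines $\Se(T)$ and leaves the law of the other snapshots unchanged. Suppose that $|\Se(T)|\ge m$ and that \eqref{eq:seed} holds for $T$. Then $D(T)=D_r$ for some $r$, and at least $3m/4$ elements of $J$ lie in $D_r$.

Let $\ell\notin T$. By \eqref{eq:cov}, the mean of $\sum_{i\in J}u_{i\ell}^2$ is at least $(1+3\gamma/4-\eta)m$ if $\ell\in T_r$, and at most $(1+\gamma/4+\eta)m$ otherwise. This sum is a combination of $m$ independent $\chi^2_1$ variables with coefficients in $[0,2+\gamma]$. By Bernstein's inequality, line 3 decides wrongly whether $\ell\in T_r$ with probability at most $e^{-cm}$.

By \eqref{eq:enum} and $d\ge\log^4N$, we have $\log(L\binom Lk)=o(m)$ in both cases of \eqref{eq:modes}. A union bound and Lemma~\ref{lem:seed} now give the following w.h.p. The map $\Gamma$ is defined on every $k$-subset of every pattern. Whenever $\Gamma(T)$ is defined, there is $r$ with
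\begin{equation}\label{eq:Gamma}
D(T)=D_r\qquad\text{and}\qquad\Gamma(T)=T\cup T_r .
\end{equation}
In particular, every heavy pattern belongs to $\cU$.

Conversely, let $U=T\cup T_r\in\cU$ be as in \eqref{eq:Gamma}, and suppose that there is $\ell\in T\setminus T_r$. Since $|U|>n\ge k$, there is $\ell'\in T_r\setminus T$. The $k$-subset $T'=(T\setminus\{\ell\})\cup\{\ell'\}$ of $U$ meets $T_r$ in more elements than $T$ does, so $D(T')=D_r$. Then $\Gamma(T')$ is either undefined or equal to $T'\cup T_r$, which omits $\ell$. This contradicts $U\in\cU$. Hence $U=T_r$, and $r$ is heavy.
\end{proof}

\subsection{Recovery of the Key and the Messages}

\emph{Proof of (ii).} Take $C_0=\max(4/\delta^2,2/\zeta)$. Some block is light with probability at most $Re^{-\delta^2\lambda/2}=o(1)$. So w.h.p.\ $\cU$ consists of all the patterns, which are distinct because $w\le n$. The set of the $n$ smallest elements of $T_r$ is $\cF$-measurable, so \eqref{eq:exact} applies to it. Summing over $r$ gives a failure probability of at most $Ne^{1-\zeta\lambda}+o(1)=o(1)$.

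\medskip
\noindent\emph{Proof of (i).} By Lemmas~\ref{lem:energy} and~\ref{lem:list}, w.h.p.\ every heavy block is estimated with at most $2\rho d$ errors. With Lemma~\ref{lem:patterns} and \eqref{eq:cov}, this gives, for all $\ell$,
\begin{equation}\label{eq:support}
|\widehat S_\ell\,\triangle\,S_\ell|\le2\rho|S_\ell|+\rho pRd\le s,\qquad\text{where } s=4\rho pN .
\end{equation}
The sets $\widehat S_\ell$ depend on $\bA$. We therefore prove that line 9 succeeds for all estimates satisfying \eqref{eq:support} at once. For this step, we condition only on the supports, with $|S_\ell|\le(1+\eta)pN$.

We use Gordon's theorem \cite{gordon} in the following form. Let $\Omega$ be a closed subset of the unit sphere of $\bbR^N$, and let $W=\rE\sup_{\bv\in\Omega}\langle\bg,\bv\rangle$ for a standard Gaussian vector $\bg$. If $W<\sqrt{M-1}$, then $\ker\bA$ meets $\Omega$ with probability at most $\exp(-(\sqrt{M-1}-W)^2/2)$.

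Take $\Omega_\ell=\{\bv:\|\bv\|_2=1,\ \|\bv_{S_\ell^c}\|_1\le\sqrt s\}$. For $\bv\in\Omega_\ell$ and $\tau>0$,
\[
\langle\bg,\bv\rangle\le\|\bg_{S_\ell}\|_2+\tau\sqrt s+\Bigl(\sum_i(|g_i|-\tau)_+^2\Bigr)^{1/2}.
\]
We have $\rE(|g_i|-\tau)_+^2\le e^{-\tau^2/2}$. With $\tau=2\sqrt{\log(1/p)}$ and $p_0$ small,
\[
W\le\sqrt{pN}\left(\sqrt{1+\eta}+\frac{4}{\sqrt{\log(1/p)}}+\sqrt p\right)\le\frac{1+\sqrt\alpha}{2}\sqrt{pN}.
\]
Since $M=\alpha pN$ with $\alpha>1$, and $M/\log N\to\infty$, the kernel of $\bA$ avoids every $\Omega_\ell$ with probability at least $1-Le^{-cM}=1-o(1)$.

Assume this event and \eqref{eq:support}. Let $\bx_\ell+\bv$ be any minimizer in line 9, so that $\bv\in\ker\bA$. Comparing its cost with that of $\bx_\ell$ gives
\[
\|\bv_{(S_\ell\cup\widehat S_\ell)^c}\|_1\le\|\bv_{S_\ell\setminus\widehat S_\ell}\|_1 .
\]
Adding $\|\bv_{\widehat S_\ell\setminus S_\ell}\|_1$ to both sides, we obtain
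\[
\|\bv_{S_\ell^c}\|_1\le\|\bv_{\widehat S_\ell\triangle S_\ell}\|_1\le\sqrt s\,\|\bv\|_2 .
\]
If $\bv\ne\bm{0}$, then $\bv/\|\bv\|_2$ lies in $\Omega_\ell\cap\ker\bA$, which is empty. Hence $\widehat{\bx}_\ell=\bx_\ell$ for every $\ell$. \qed

\begin{thebibliography}{99}

\bibitem{bloch} M. Bloch and J. Barros, \emph{Physical-Layer Security: From Information Theory to Security Engineering}. Cambridge University Press, 2011.

\bibitem{rachlin} Y. Rachlin and D. Baron, ``The secrecy of compressed sensing measurements,'' in \emph{Proc. Allerton Conference}, 2008.

\bibitem{FM} M. Ferreira Da Costa and U. Mitra, ``A framework for private communication with secret block structure,'' arXiv:2110.04345, 2021.

\bibitem{baraniuk} R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde, ``Model-based compressive sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 4, 2010.

\bibitem{FLM} M. Ferreira Da Costa, J. Li, and U. Mitra, ``Guaranteed private communication with secret block structure,'' arXiv:2309.12949, 2023.

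\bibitem{ramesh} L. Ramesh, C. R. Murthy, and H. Tyagi, ``Multiple support recovery using very few measurements per sample,'' arXiv:2105.09855, 2021.

\bibitem{CJJ} T. T. Cai, X. J. Jeng, and J. Jin, ``Optimal detection of heterogeneous and heteroscedastic mixtures,'' \emph{J. R. Stat. Soc. B}, vol. 73, no. 5, 2011.

\bibitem{AGM} S. Arora, R. Ge, and A. Moitra, ``New algorithms for learning incoherent and overcomplete dictionaries,'' in \emph{Proc. COLT}, 2014.

\bibitem{VL} N. Vaswani and W. Lu, ``Modified-CS: Modifying compressive sensing for problems with partially known support,'' \emph{IEEE Trans. Signal Process.}, vol. 58, no. 9, 2010.

\bibitem{pittel} B. Pittel, ``Asymptotical growth of a class of random trees,'' \emph{Ann. Probab.}, vol. 13, no. 2, 1985.

\bibitem{WV} Y. Wu and S. Verd\'u, ``R\'enyi information dimension: Fundamental limits of almost lossless analog compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 8, 2010.

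\bibitem{verdu} S. Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inf. Theory}, vol. 36, no. 5, 1990.

\bibitem{DS} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. 1. North-Holland, 2001.

\bibitem{gordon} Y. Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\mathbb{R}^n$,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol. 1317. Springer, 1988.

\end{thebibliography}

\end{document}
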